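# One Lateral Connection in a Boltzmann Machine Can Be Worth Linearly Many Hidden Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricted Boltzmann machines (RBMs) forbid edges between hidden nodes in order to simplify training. We determine the order of the cost of this restriction for machines with a fixed number of hidden nodes and diffuse, well-conditioned weights. We exhibit a Boltzmann machine with $p$ visible nodes, two hidden nodes and one hidden–hidden edge such that, for every $c<1/2$, all RBMs with at most $cp$ hidden nodes remain bounded away from it in total variation as $p\to\infty$. The RBM weights are unrestricted, and the bound extends to real-valued hidden nodes. Conversely, $p+O(1)$ hidden nodes attain any fixed accuracy. These results are part of a dichotomy for mixtures of a fixed number of product distributions with well-conditioned loadings of order $p^{-1/2}$: the required RBM size is either bounded or, at small fixed error, linear in $p$. The restriction also has a computational cost. Sampling all nodes from the independence model estimates the normalizing constant of our machine with a bounded number of draws, but needs $\exp\{\Omega(\sqrt p)\}$ draws for every sufficiently accurate RBM.

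## 1 Introduction

Boltzmann machines (BMs) model a binary vector as the marginal of an Ising model with hidden nodes. Their likelihood is intractable, so the bipartite special case, the RBM, is usually fitted instead. Chen, Bhadra and Chakraborty (2026) proposed to train full BMs by importance sampling from the independence model. They observed numerically that BMs reach a given total variation error with fewer hidden nodes than RBMs, and left the theory of this comparison open.

RBMs are universal approximators (Le Roux and Bengio, 2008; Montúfar and Ay, 2011), so the question concerns size. Martens et al. (2013) proved an exponential lower bound for representing the inner product function, under a bound on the weights and a requirement imposed at every input. Gao and Duan (2017) and Reinhart and De les Coves (2026) study efficient representation through computational complexity. These results do not address a BM with a bounded number of hidden nodes. Without visible–visible edges, such a BM is a mixture of a bounded number of product distributions, and known comparisons with mixtures favor the RBM. A mixture may need exponentially many components to represent an RBM (Montúfar and Morton, 2015). An RBM with $K-1$ hidden nodes approximates every mixture of $K$ products with disjoint supports (Montúfar, Rauh and Ay, 2011). On three visible nodes, two hidden nodes represent all strictly positive mixtures of three products (Seigal and Montúfar, 2018).

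We show that overlapping components in high dimensions behave differently. Removing a single lateral (hidden–hidden) edge can raise the required number of hidden nodes from two to almost $p/2$, and $p+O(1)$ nodes suffice. To our knowledge, no lower bound growing with $p$ was known for approximating a bounded mixture of products at constant total variation error. Counting parameters cannot give one, since an RBM of bounded size already has as many parameters as the target. Decelle and Furtlehner (2021) describe low-rank RBMs as superpositions of convex ridge functions. Our obstruction has a similar origin, but the proof must allow arbitrary weights of rank proportional to $p$.

Section 2 introduces the models, and Section 3 gives the bounds on size. Section 4 treats importance sampling, and Section 5 lists open questions. Proofs are in the Supplementary Material.

## 2 Preliminaries

### 2.1 Bipartite partially observed models

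We code the visible vector as $v\in\{-1,1\}^p$, which gives the same model classes as the $\{0,1\}$ coding. A *harmonium* with $m$ hidden nodes (Welling et al., 2004) is a joint distribution

$$Q(v,dh)=z^{-1}\exp\{v^{\top}(a+Wh)\}\prod_{k=1}^m\nu_k(dh_k),\tag{1}$$

where $a\in\mathbb R^p$, $W\in\mathbb R^{p\times m}$, and the $\nu_k$ are measures on $\mathbb R$ with $0<z<\infty$. It is an RBM if every $\nu_k$ is supported on $\{0,1\}$. Gaussian and Poisson hidden nodes are other special cases of (1). Write

$$\eta=a+Wh,\qquad \mu_j=\tanh\eta_j,\qquad \Pi_\mu(v)=\prod_j\frac{1+\mu_jv_j}{2}.$$

Given $h$, the vector $v$ has law $\Pi_\mu$. Given $v$, the coordinates of $h$ are independent. Throughout, $\mathrm{TV}$ denotes half the $\ell_1$ distance between laws of visible variables.

### 2.2 Boltzmann machines with few hidden nodes and diffuse weights

Fix a probability distribution $\pi$ on $\mathbb R^r$ with $K<\infty$ atoms. Given loadings $u_1,\dots,u_p\in\mathbb R^r$, which may depend on $p$, define

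$$P_p(v,y)\propto\pi(y)\exp\{y^{\top}x(v)\},\qquad x(v)=p^{-1/2}\sum_{j=1}^pv_ju_j.\tag{2}$$

The visible marginal is a mixture of $K$ product distributions.

**Example 1** (BM). Let $\pi(y)\propto\exp(\sum_k\alpha_ky_k+\sum_{k<l}J_{kl}y_ky_l)$ on $\{0,1\}^r$. Then (2) is a BM with $r$ hidden nodes, lateral weights $J$, and no visible–visible edges.

**Example 2** (One lateral edge). In Example 1, take $r=2$, $\alpha=0$, $J_{12}=1$ and $u_j=(\cos(2\pi j/p),\sin(2\pi j/p))^\top$.

Call $\pi$ *binary-decomposable* if it is the law of a finite sum of independent random vectors, each taking at most two values. Call it *line-decomposable* if each summand is instead supported on a line. If $\pi$ is binary-decomposable, at most $K-1$ summands are nonconstant. The visible law of $P_p$ is then exactly that of an RBM with at most $K-1$ hidden nodes, for every $p$.

## 3 The Size of a Restricted Approximation

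For $G\subseteq[p]=\{1,\dots,p\}$, put $\Sigma_G=p^{-1}\sum_{j\in G}u_ju_j^\top$.

**Assumption 1** (Diffuse loadings). There are $B,\beta>0$ such that $\|u_j\|\le B$ for all $j$ and $p$, and $\Sigma_{[p]}\succeq\beta I$ for all large $p$.

**Assumption 2** (General position). For every $\delta>0$ there is $\beta_\delta>0$ such that, for all large $p$, $\Sigma_G\succeq\beta_\delta I$ whenever $|G|\ge\delta p$.

Assumption 2 is used only to improve a constant. Both assumptions hold in Example 2, because for any unit vector $e$ only $O(tp+1)$ loadings satisfy $|e^\top u_j|\le t$.

**Theorem 3.** *Let Assumption 1 hold, and suppose that $\pi$ is not binary-decomposable.*

*(a) There are $c,\epsilon>0$ such that, for all large $p$, every RBM $Q$ with at most $cp$ hidden nodes satisfies $\mathrm{TV}(P_p,Q)\ge\epsilon$.*

*(b) If Assumption 2 also holds, any $c\in(0,1/2)$ is admissible, with $\epsilon$ depending on $c$.*

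*(c) If $\pi$ is not line-decomposable, (a) and (b) hold for all harmoniums.*

The linear order cannot be improved.

**Theorem 4.** *Suppose $\|u_j\|\le B$. For every $\epsilon>0$ there is $C=C(\epsilon,\pi,B)$ such that, for every $p$, some RBM $Q$ with $p+C$ hidden nodes satisfies $\mathrm{TV}(P_p,Q)\le\epsilon$.*

See Supplementary Sections S.4 and S.5 for the proofs. Let $m_\epsilon(p)$ be the smallest number of hidden nodes of an RBM within distance $\epsilon$ of $P_p$.

**Corollary 5.** *For the BM of Example 1 with any $J\ne0$, under Assumptions 1 and 2,*

$$\frac12\le\lim_{\epsilon\downarrow0}\liminf_{p\to\infty}\frac{m_\epsilon(p)}p\le\lim_{\epsilon\downarrow0}\limsup_{p\to\infty}\frac{m_\epsilon(p)}p\le1.$$

*The same holds with harmoniums in place of RBMs.*

*Proof.* Suppose that $Y\sim\pi$ is a sum of independent vectors supported on lines. Each $Y_k$ takes two values, so exactly one summand is nonconstant in coordinate $k$. If two coordinates $k,l$ shared that summand, $(Y_k,Y_l)$ would lie on a line, whereas it takes all four values in $\{0,1\}^2$. Hence the coordinates of $Y$ are independent, which forces $J=0$. Now apply Theorems 3 and 4. ∎

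**Remark 3.1.** Theorem 3 covers other small models.

- Replace the lateral edge of Example 2 by a second-layer hidden node with unit weights and zero bias. Then $\pi(y)\propto1+e^{y_1+y_2}$, which has $J_{12}>0$. Thus Corollary 5 applies to a deep Boltzmann machine with three hidden nodes.
- A law with three non-collinear atoms is not line-decomposable, so three mixture components suffice for the lower bound.
- Take $r=1$, $u_j=1$ and $\pi\propto(1,2,e^J)$ on $\{0,1,2\}$. This is an exchangeable BM with two identical hidden nodes and lateral weight $J$. For $J>0$ the polynomial $1+2t+e^Jt^2$ has no real root, so parts (a) and (b) apply.

**Remark 3.2.** In the proof of Theorem 4, $p$ of the hidden nodes serve only to create visible–visible interactions. Allowing either kind of within-layer edge therefore reduces the size to a constant at any fixed accuracy.

Theorem 3 rests on two propositions. For subsets $R,G\subseteq[p]$, write

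$$x_R=p^{-1/2}\sum_{j\in R}v_ju_j,\qquad \Delta_G=p^{-1/2}\sum_{j\in G}\mu_j^2.$$

Both propositions concern an arbitrary sequence of values $p\to\infty$, with a harmonium $Q$, disjoint sets $R,G$ and a configuration $v_R$ for each $p$. The relevant conditions are

$$\|x_R\|=O(1),\qquad \mathrm{TV}\{P_p(\cdot\mid v_R),Q(\cdot\mid v_R)\}\to0,\qquad \mathbb E_Q[\min(1,\Delta_G)\mid v_R]\to0.\tag{3}$$

The first says that an accurate machine with few hidden nodes acts only weakly on many visible nodes.

**Proposition 6.** *Let $\|u_j\|\le B$. Either (a) fix $\delta\in(0,1)$ and take $c>0$ sufficiently small, or (b) fix $c\in(0,1/2)$ and take $\delta>0$ sufficiently small. Suppose that each $Q$ has bounded hidden variables and $m\le cp$, and that $\mathrm{TV}(P_p,Q)\to0$. Then $R,G,v_R$ can be chosen so that (3) holds and $|G|\ge\delta p$ for large $p$.*

The second says that such a machine, whatever its size, must reproduce the posterior law of $y$ as a sum of independent terms.

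**Proposition 7.** *Let $\|u_j\|\le B$. Suppose that (3) holds and $\Sigma_G\succeq\beta'I$ for a fixed $\beta'>0$. Then $\pi$ is line-decomposable. If every $Q$ is an RBM, then $\pi$ is binary-decomposable.*

## 4 Application to Importance Sampling from the Independence Model

Chen, Bhadra and Chakraborty (2026) estimate $z$ from $N$ independent draws of all visible and hidden nodes, using the proposal obtained by setting every interaction to zero. Let $\hat z_N$ be the average of the ratios of the unnormalized joint density to the proposal density. As in their analysis, we measure error by $\mathbb E|\hat z_N/z-1|$.

**Theorem 8.** *Let $P_p$ be the BM of Example 1 with $J\ne0$, and let Assumption 1 hold. There are $C,\epsilon>0$ such that the following hold for all large $p$.*

*(a) For this BM and its independence proposal, $\mathbb E|\hat z_N/z-1|\le CN^{-1/2}$.*

*(b) Let $Q$ be any harmonium, of any size, with $\mathrm{TV}(P_p,Q)\le\epsilon$. For every proposal that dominates $Q$ and makes $v$ independent of $h$,*

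$$\mathbb E|\hat z_N/z-1|\ge\epsilon\qquad\text{whenever }N\le\exp(\epsilon\sqrt p/2).$$

The proof is in Supplementary Section S.6.

**Remark 4.1.** In Example 2, $\sum_ju_j=0$, so the independence proposal is uniform in both codings of $v$. That sampler thus handles a BM with order $p$ edges at bounded sample size, while failing on every accurate restricted version of it. Part (b) concerns joint sampling of $(v,h)$. It does not apply to estimators that first sum out the hidden layer.

## 5 Conclusions and Future Works

For the models (2) under Assumption 1, the size of an accurate RBM is either bounded or linear in $p$. A factorization property of $\pi$ decides which case occurs. Several questions remain. The bounds in Corollary 5 differ by a factor of two. Our lower bounds use compactness and give no numerical value for $\epsilon$. We do not know whether $\sqrt p$ in Theorem 8 can be replaced by $p$. Finally, the probit model in the experiments of Chen, Bhadra and Chakraborty (2026) has a continuous latent variable and loadings of order one, so it lies outside (2).

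# Supplementary Material

Write $P=P_p$, and let $U$ be the uniform law on $\{-1,1\}^p$. Constants never depend on $p$ or on the parameters of $Q$. Under $P$, the law of $v$ given $y$ is $\Pi_{\mu^*}$, where $\mu_j^*=\tanh\eta_j^*$ and $\eta_j^*=p^{-1/2}u_j^\top y=O(p^{-1/2})$.

## S.1 Auxiliary results

For $t\in\mathbb R^r$, we have $1\le\mathbb E_U[e^{t^\top(x-x_R)}\mid v_R]\le e^{B^2\|t\|^2/2}$. Hence, if $\|x_R\|\le M$, the density of $P(\cdot\mid v_R)$ with respect to $U(\cdot\mid v_R)$ has bounded second moment. By Cauchy–Schwarz, every event $E$ satisfies

$$P(E\mid v_R)\le C_M\,U(E\mid v_R)^{1/2}.\tag{S.1}$$

This includes the case $R=\emptyset$. We also use $\mathbb E_U\|x_R\|^2\le B^2$.

The first lemma is an elementary fact about decompositions of probability laws, in the spirit of Linnik and Ostrovskii (1977) and Friedgut, Kalai and Naor (2002).

**Lemma S.1.** *Let $\mathcal C$ be the class of laws on $\mathbb R^r$ supported on a line, or the class of laws supported on at most two points. Let each $Y_n$ be a finite sum of independent vectors with laws in $\mathcal C$. If $Y_n$ converges weakly to a finitely supported $Y$, then the law of $Y$ is a finite convolution of laws in $\mathcal C$.*

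*Proof.* Both classes are closed under translations and weak limits. We use induction on the number of atoms of $Y$, the case of one atom being trivial.

Otherwise, choose $t$ with $\rho=|\mathbb Ee^{it^\top Y}|\in(0,1)$. Let $\varphi_{n,k}$ be the characteristic function of the $k$th summand, so that $\prod_k|\varphi_{n,k}(t)|\to\rho$. For large $n$, let $k_n$ be the first index with $\prod_{k\le k_n}|\varphi_{n,k}(t)|\le\sqrt\rho$. Split $Y_n$ into the summands before $k_n$, the summand $k_n$, and those after it. At $t$, the characteristic functions of the first and third parts have modulus at least $\sqrt\rho-o(1)$.

If an independent sum lies in a ball with probability at least $1-\epsilon$, then each part lies in some translate of that ball with probability at least $1-\epsilon$. Each part is therefore tight after subtracting its coordinatewise median. The sum of the three medians is bounded, because $Y_n$ is tight. Passing to a subsequence and absorbing a constant gives $Y\overset d=Y^{(1)}+Y^{(2)}+Y^{(3)}$, with independent, finitely supported terms. The law of $Y^{(2)}$ is in $\mathcal C$.

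Since $|\mathbb Ee^{it^\top Y^{(1)}}|\ge\sqrt\rho>\rho$, the vector $Y^{(2)}+Y^{(3)}$ is nonconstant. So $Y^{(1)}$ has fewer atoms than $Y$, and likewise for $Y^{(3)}$. The induction hypothesis applies to both. ∎

The next lemma shows that overwriting a few coordinates has nearly the same effect as a tilt.

**Lemma S.2.** *Let $|q_j|\le1/8$ and $L(t)=\prod_j(1-q_jt_j)$. Let $\mathcal K$ be the Markov kernel that, independently for each $j$, replaces $v_j$ by $-\mathrm{sign}(q_j)$ with probability $|q_j|$. Then $\Pi_\mu(v)L(v)/L(\mu)$ is a probability mass function, and*

$$\mathrm{TV}\{\Pi_\mu\mathcal K,\ \Pi_\mu L/L(\mu)\}\le\Big(6\sum_j|q_j|\mu_j^2\Big)^{1/2}.$$

*Proof.* Both are product laws. Suppressing $j$, their coordinate means are

$$m_1=(1-|q|)\mu-q,\qquad m_2=\frac{\mu-q}{1-q\mu}.$$

Comparing each with $\mu-q$ gives $|m_1-m_2|\le3|q\mu|$. Let $H^2$ be one minus the Hellinger affinity of the two coordinate laws.

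If $|\mu|>1/2$, then $H^2\le|m_1-m_2|/2\le3|q|\mu^2$. If $|\mu|\le1/2$, then $|m_1|\le5/8$, and the chi-square bound gives

$$H^2\le\frac{(m_1-m_2)^2}{2(1-m_1^2)}\le9q^2\mu^2\le3|q|\mu^2.$$

Finally, $H^2$ is subadditive over products and $\mathrm{TV}\le(2H^2)^{1/2}$. ∎

The last lemma bounds the influence of the hidden layer on a visible node in terms of a vector from a low-dimensional space. Conditioning on a random set of coordinates is a familiar device (Raghavendra and Tan, 2012), and the first step is a conditional form of the affinity calculation of Kakutani (1948). For $j\notin R$, define $s_j(v_R)=\mathbb E_Q[\mu_j^2\mid v_R]$.

**Lemma S.3.** *Fix $0<\tau_1<\tau_2<1$. Suppose that the hidden variables of each $Q$ are bounded and that $\epsilon_p=\mathrm{TV}(P,Q)\to0$. There are integers $n\in[\tau_1p,\tau_2p]$, positive numbers $\lambda=o(p^{-1/2})$, subspaces $V\subseteq\mathbb R^p$ of dimension at most $m+r+2$ containing $\mathbf 1$, and vectors $\gamma(v_S)\in V$, such that*

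$$\Pr\{v_j\gamma_j(v_S)\ge s_j(v_{S\setminus j})/3-\lambda\}\to1.\tag{S.2}$$

*Here $S$ is a uniform $n$-subset of $[p]$, $j$ is uniform in $S$, and $v\sim P$ independently.*

*Proof.* Fix an ordering of the coordinates. Let $b_i$ and $b_i^*$ be the conditional means of the $i$th coordinate given its predecessors, under $Q$ and $P$ respectively. Let $\rho_i$ be the affinity of these two conditional laws, so that $1-\rho_i\ge(b_i-b_i^*)^2/8$.

The function $\sqrt{P(v)Q(v)}/\prod_i\rho_i$ is a product of conditional probabilities and sums to one. Since $1/\prod_i\rho_i\ge1+\sum_i(1-\rho_i)$,

$$\sum_v\min\{P(v),Q(v)\}\sum_i(b_i-b_i^*)^2\le8\Big(1-\sum_v\sqrt{P(v)Q(v)}\Big)\le8\epsilon_p.$$

Average over all orderings, and choose a position $n\in[\tau_1p,\tau_2p]$ whose contribution is $O(\epsilon_p/p)$. Put

$$R=S\setminus j,\qquad b=\mathbb E_Q[\mu_j\mid v_R],\qquad b^*=\mathbb E_P[\mu_j^*\mid v_R],\qquad \lambda=\max(\epsilon_p,1/p)^{1/4}p^{-1/2}.$$

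The measure $P-\min(P,Q)$ has mass $\epsilon_p$, so Markov's inequality gives

$$\Pr(|b-b^*|>\lambda/2)\le\epsilon_p+O\{\epsilon_p/(p\lambda^2)\}\to0.$$

Outside this event, $b=O(p^{-1/2})$.

Let $V$ be spanned by $a$, $\mathbf 1$, the columns of $W$, and the $r$ columns of the loading matrix. Define

$$\gamma(v_S)=\mathbb E_Q[\eta\mid v_S]-\mathbb E_P[\eta^*\mid v_S]\in V.$$

For $|t|<1$, we have $(1+t)\,\mathrm{artanh}\,t\ge t+t^2/2$. This follows from $w\le\mathrm{artanh}\,w\le w/(1-w^2)$ for $0\le w<1$. Taking $t=v_j\mu_j$ and applying Bayes' formula,

$$v_j\mathbb E_Q[\eta_j\mid v_S]=\frac{\mathbb E_Q[(1+t)\,\mathrm{artanh}\,t\mid v_R]}{1+v_jb}\ge\frac{v_jb+s_j/2}{1+v_jb}\ge v_jb-2b^2+\frac{s_j}3$$

whenever $|b|\le1/2$. In the middle expectation, $v_j$ is held at its observed value. Bayes' formula and $\eta_j^*=O(p^{-1/2})$ also give $\mathbb E_P[\eta_j^*\mid v_S]=b^*+O(1/p)$.

Thus $v_j\gamma_j\ge s_j/3-\lambda/2-O(1/p)$ with probability tending to one. Since $p\lambda\to\infty$, (S.2) follows. ∎

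## S.2 Proof of Proposition 6

We use the fact that a low-dimensional space cannot follow random signs (Cover, 1965). Let $D=\dim V$, and let $\mathcal H$ denote binary entropy in bits. For fixed $S$, the family

$$\mathcal F=\{\{j\in S:\gamma_j>0\}:\gamma\in V\}$$

has VC dimension at most $D$. By the lemma of Sauer (1972), if $D\le n/2$ then

$$|\mathcal F|\le\sum_{i\le D}\binom ni\le2^{n\mathcal H(D/n)}.$$

In both cases, set $R=S\setminus j$ and

$$G=\{i\notin R:s_i(v_R)\le6\lambda\}.$$

Given $(R,v_R)$, the index $j$ is uniform on $R^c$. Therefore $\Pr(j\in G)=\mathbb E(|G|/|R^c|)$.

**Case (a).** Put $\kappa=1-\delta$, and apply Lemma S.3 with $\tau_1=\kappa/4$ and $\tau_2=\kappa/2$. Choose $c\le\kappa/10$ so small that $2\mathcal H(5c/\kappa)\log2<\kappa^2/512$. For large $p$, we have $D/n\le5c/\kappa$.

Let $\chi_i(\gamma)=1\{\gamma_i>\lambda\}-1\{\gamma_i<-\lambda\}$. Since $\mathbf 1\in V$, the vector $(\chi_i)_{i\in S}$ takes at most $|\mathcal F|^2$ values. For each value, Hoeffding's inequality gives

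$$U\Big(\sum_{i\in S}v_i\chi_i>\kappa n/16\Big)\le e^{-\kappa^2n/512}.$$

A union bound and (S.1) therefore yield

$$\Pr(v_j\gamma_j>\lambda)-\Pr(v_j\gamma_j<-\lambda)\le\kappa/16+o(1).$$

By (S.2), the second probability tends to zero, and $\Pr(s_j>6\lambda)\le\kappa/8$ for large $p$. By Markov's inequality, with probability at least $3/4$,

$$|G|\ge(1-\kappa/2)|R^c|\ge(1-\kappa/2)^2p\ge\delta p.$$

**Case (b).** Apply Lemma S.3 with $2c<\tau_1<\tau_2<1$. Then $D/n\le d$ for some fixed $d<1/2$ and all large $p$. Choose $\kappa\in(0,1/2)$ with $\mathcal H(d)+\mathcal H(\kappa)<1$.

Suppose that some $\gamma\in V$ has $v_i\gamma_i>0$ for more than $(1-\kappa)n$ indices $i\in S$. Then $\{i\in S:v_i=1\}$ is within Hamming distance $\kappa n$ of a member of $\mathcal F$. Under $U$, this has probability at most $2^{n\{\mathcal H(d)+\mathcal H(\kappa)-1\}}$, which tends to zero.

By (S.1), $\Pr(v_j\gamma_j\le0)\ge\kappa-o(1)$. By (S.2), $\Pr(j\in G)\ge\kappa-o(1)$. Hence $|G|\ge\kappa|R^c|/2$ with probability at least $\kappa/3$ for large $p$, and we take $\delta=\kappa(1-\tau_2)/2$.

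**Choice of $(R,v_R)$.** In either case, $|G|\ge\delta p$ with probability bounded away from zero. The conditional total variation in (3) has expectation at most $2\epsilon_p$, so it is at most $\sqrt{\epsilon_p}$ with probability tending to one. By (S.1), $\Pr(\|x_R\|>M)\le C/M$. For a large fixed $M$, some $(R,v_R)$ meets all three requirements. For this choice,

$$\mathbb E_Q[\Delta_G\mid v_R]\le6\lambda\sqrt p\to0.\qquad∎$$

## S.3 Proof of Proposition 7

Let $P'$ and $Q'$ be the laws conditioned on $v_R$. For $j\in G$, put $\tilde u_j=\Sigma_G^{-1}u_j$. These vectors are uniformly bounded. Define

$$\xi=p^{-1/2}\sum_{j\in G}\mu_j\tilde u_j,\qquad \pi_x(y)\propto\pi(y)e^{x^\top y}.$$

**Step 1: Matching posterior transforms.** Fix $\zeta\in\mathbb R^r$. For large $p$, apply Lemma S.2 on $R^c$, with $q_j=p^{-1/2}\zeta^\top\tilde u_j$ on $G$ and $q_j=0$ elsewhere. The error is at most $\min(1,C_\zeta\Delta_G^{1/2})$ for a component of $Q'$, and is $O(p^{-1/4})$ for a component of $P'$. Put

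$$M_Q(v)=\mathbb E_Q[1/L(\mu)\mid v],\qquad M_P(v)=\mathbb E_P[1/L(\mu^*)\mid v].$$

Averaging over components and using (3),

$$\|Q'\mathcal K-Q'LM_Q\|_1\to0,\qquad \|P'\mathcal K-P'LM_P\|_1\to0.$$

Since $\|Q'\mathcal K-P'\mathcal K\|_1\le\|Q'-P'\|_1\to0$, it follows that

$$\mathbb E_{P'}\Big[L(v)\Big|\frac{Q'(v)}{P'(v)}M_Q(v)-M_P(v)\Big|\Big]\to0.\tag{S.3}$$

Now $\mathbb E_U[1/L(v)]=\prod_j(1-q_j^2)^{-1}=O(1)$, so $1/L(v)$ is bounded in $P'$-probability by (S.1). Also $Q'(v)/P'(v)\to1$ in $P'$-probability. By the definition of $\tilde u_j$,

$$-\log L(\mu^*)=\zeta^\top y+O(1/p),$$

so $M_P$ is bounded. The law of $y$ given $v$ is $\pi_{x(v)}$. Hence (S.3) implies

$$M_Q(v)-\sum_y\pi_{x(v)}(y)e^{\zeta^\top y}\to0\quad\text{in }P'\text{-probability}.\tag{S.4}$$

**Step 2: Fixing one visible configuration.** By (3), $\mathbb E_Q[\min(1,\Delta_G)\mid v]\to0$ in $Q'$-probability, and hence in $P'$-probability. By (S.1), $x(v)$ is bounded in $P'$-probability.

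Enumerate the rational vectors $\zeta$, and let $e_i(v)$ be the corresponding errors in (S.4), set to zero until Lemma S.2 applies. Then $\sum_i2^{-i}\min(1,|e_i(v)|)\to0$ in probability. Along a subsequence, we can therefore choose one configuration $v$ for each $p$ such that:

- $x(v)$ converges to some $x^*$;
- $\Delta_G\to0$ in $Q(\cdot\mid v)$-probability;
- the difference in (S.4) tends to zero for every rational $\zeta$.

From now on, $h\sim Q(\cdot\mid v)$.

Since $t\le-\log(1-t)\le t+t^2$ for $|t|\le1/2$, we have

$$-\log L(\mu)=\zeta^\top\xi+\omega,\qquad 0\le\omega\le C_\zeta p^{-1/2}\Delta_G\le C_\zeta.$$

Thus $\mathbb Ee^{\zeta^\top\xi}$ is bounded for every rational $\zeta$, and

$$0\le M_Q(v)-\mathbb Ee^{\zeta^\top\xi}\le\{\mathbb Ee^{2\zeta^\top\xi}\}^{1/2}\{\mathbb E(e^\omega-1)^2\}^{1/2}\to0.$$

The moment generating functions of $\xi$ therefore converge to that of $\pi_{x^*}$ at all rational points. By convexity they converge everywhere, so $\xi$ converges weakly to $\pi_{x^*}$.

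**Step 3: Linearization.** Form $T\subseteq G$ by retaining each index independently with probability $p^{-1/2}$, and set $\tilde\xi=\sum_{j\in T}\eta_j\tilde u_j$. Given $h$,

$$\mathbb E_T\Big\|\sum_{j\in T}\mu_j\tilde u_j-\xi\Big\|^2\le C\Delta_G,\qquad \mathbb E_T\sum_{j\in T}\mu_j^2=\Delta_G.$$

If $\sum_{j\in T}\mu_j^2\le1/4$, then $|\eta_j-\mu_j|\le\mu_j^2$ for all $j\in T$. It follows that $\mathbb E_{T,h}\min(1,\|\tilde\xi-\xi\|)\to0$. For each $p$, fix a set $T$ for which the expectation over $h$ is no larger than this average. Then

$$\tilde\xi=\sum_{j\in T}a_j\tilde u_j+\sum_{k=1}^mh_k\sum_{j\in T}W_{jk}\tilde u_j$$

converges weakly to $\pi_{x^*}$.

The $h_k$ are independent given $v$. Each summand is supported on a line, and on at most two points if $Q$ is an RBM. Lemma S.1 gives the corresponding decomposition of $\pi_{x^*}$. Tilting each factor by $e^{-x^{*\top}y}$ preserves its support and gives the required decomposition of $\pi$. ∎

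## S.4 Proof of Theorem 3

For (a), take $\delta=1-\beta/(2B^2)$ and the constant $c$ from Proposition 6(a). Every $G$ with $|G|\ge\delta p$ then has $\Sigma_G\succeq(\beta/2)I$. For (b), take $\delta$ from Proposition 6(b), and use Assumption 2 to bound $\Sigma_G$ from below.

If the conclusion failed, there would be a sequence $p\to\infty$ and RBMs $Q$ with $m\le cp$ and $\mathrm{TV}(P,Q)\to0$. Propositions 6 and 7 would then make $\pi$ binary-decomposable, a contradiction.

For (c), first restrict every $\nu_k$ to a sufficiently large bounded interval. This preserves the form (1) and changes $Q$ by at most $1/p$ in total variation. The same argument then makes $\pi$ line-decomposable, again a contradiction. ∎

## S.5 Proof of Theorem 4

Let $\psi(t)=\log(1+e^t)$, $\sigma=\psi'$ and $g(x)=\log\sum_y\pi(y)e^{y^\top x}$. Then $P(v)\propto e^{g(x(v))}$. The log weight of an RBM is an affine function of $v$ plus one term $\psi(\text{affine})$ per hidden node.

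Let $\mathcal R$ consist of the functions on $\mathbb R^r$ that are a quadratic polynomial plus a finite sum of terms $\psi(w^\top x+b)$. Let $\mathcal A$ consist of the functions $f$ such that, for all $M,\epsilon'>0$, some $F\in\mathcal R$ satisfies

$$F\le f+\epsilon'\ \text{ on }\mathbb R^r,\qquad F\ge f-\epsilon'\ \text{ on }[-M,M]^r.\tag{S.5}$$

The class $\mathcal A$ contains $\mathcal R$. It is closed under addition and under approximation in the sense of (S.5), which includes uniform limits. We first show that $g\in\mathcal A$.

**Step 1: Negative terms.** For $\tau>0$ and $i\in\mathbb Z$, put

$$D_i(t)=\psi(t+i\tau)-\psi(i\tau)-t\sigma(i\tau)\ge0.$$

We have $\int\sigma'=1$ and $\int|\sigma'''|\le1$, so the trapezoid rule gives $|\sum_i\sigma'(t+i\tau)-1/\tau|\le\tau$. Integrating twice,

$$\Big|\sum_iD_i(t)-\frac{t^2}{2\tau}\Big|\le\tau t^2.$$

Consequently,

$$\sum_{0<|i|\le I}D_i(t)-\Big(\frac1{2\tau}+\tau\Big)t^2\le-D_0(t)$$

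for all $t$. The gap is at most $2\tau t^2+\sum_{|i|>I}D_i(t)$, which is uniformly small on a given compact set when $\tau$ is small and $I$ is then large. Hence $-\psi(w^\top x+b)\in\mathcal A$.

**Step 2: Approximating $g$.** For real $\alpha$, the functions $k\{\psi(t+\alpha/k)-\psi(t)\}$ converge uniformly to $\alpha\sigma(t)$ as the integer $k$ tends to infinity. So $\mathcal A$ contains all finite linear combinations of terms $\sigma(w^\top x+b)$. Such combinations are uniformly dense in the continuous functions on any cube (Cybenko, 1989).

Choose one, $f_0$, within $\epsilon'$ of $g$ on $[-M-2,M+2]^r$, and put

$$f(x)=f_0(x)-\sum_{i=1}^r\sum_{\pm}\psi\{A(\pm x_i-M-1)\}\in\mathcal A.$$

On the larger cube, $f\le g+\epsilon'$. On $[-M,M]^r$, $f\ge g-\epsilon'-2re^{-A}$. Outside the larger cube,

$$f(x)\le\sup f_0-\frac{A\|x\|_\infty}{M+2}\le g(x)$$

for large $A$, because $f_0$ is bounded and $g(x)\ge-C\|x\|_\infty$. Thus $g\in\mathcal A$.

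**Step 3: Building the RBM.** By (S.1), choose $M$ with $P(\|x\|_\infty>M)\le\epsilon/2$ for all $p$. Take $F\in\mathcal R$ satisfying (S.5) for $g$ with $\epsilon'=\epsilon/8$. Its $\psi$ terms require $C(\epsilon,\pi,B)$ hidden nodes.

The quadratic part requires at most $p$ more, as is known from Montúfar and Rauh (2017). Explicitly, up to a constant it equals $\sum_j\frac{1+v_j}2\ell_j(v)$ on the cube, with each $\ell_j$ affine, and

$$\psi\{Av_j+\ell_j(v)\}-A\frac{1+v_j}2\longrightarrow\frac{1+v_j}2\ell_j(v)\qquad(A\to\infty).$$

We obtain an RBM whose log weight is within $\epsilon'$ of $F(x(v))$ for all $v$. It satisfies $Q(v)\ge e^{-4\epsilon'}P(v)$ whenever $\|x(v)\|_\infty\le M$. Therefore $\mathrm{TV}(P,Q)\le4\epsilon'+\epsilon/2=\epsilon$. ∎

## S.6 Proof of Theorem 8

(a) Under the proposal, $v$ is uniform and independent of $y$. The importance weight is proportional to $\exp(\sum_{k<l}J_{kl}y_ky_l+y^\top x)$. With $\bar J=\sum_{k<l}|J_{kl}|$, this variable has mean at least $e^{-\bar J}$ and second moment at most $e^{2\bar J+2rB^2}$. Cauchy–Schwarz gives the claim.

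(b) As in the necessity argument of Chatterjee and Diaconis (2018), we find an event that has substantial probability under the target and is missed by the sample. The law $\pi$ is not line-decomposable, by the proof of Corollary 5. Hence there is $\epsilon>0$ such that, for all large $p$,

$$\mathrm{TV}(P,Q)\le\epsilon\quad\Longrightarrow\quad Q(\|\mu\|^2\ge8\epsilon\sqrt p)\ge8\epsilon.$$

Indeed, if this failed for every $\epsilon$, a diagonal sequence would satisfy (3) with $R=\emptyset$ and $G=[p]$, contradicting Proposition 7.

Let $\nu$ be the proposal, and put $A=\{v:\nu(v)\le M2^{-p}\}$. Then $U(A^c)\le1/M$. By (S.1), a large fixed $M$ gives $P(A^c)\le\epsilon$, and so $Q(A^c)\le2\epsilon$. Define

$$E=\{(v,h):\ v\in A,\ \ \|\mu\|^2\ge8\epsilon\sqrt p,\ \ \mu^\top v\ge\|\mu\|^2/2\}.$$

Under $\Pi_\mu$, the variable $\mu^\top v$ has mean $\|\mu\|^2$ and variance at most $\|\mu\|^2$. Chebyshev's inequality gives $Q(E)\ge6\epsilon-o(1)$.

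Under $U$, Hoeffding's inequality bounds the probability of $\mu^\top v\ge\|\mu\|^2/2$ by $e^{-\|\mu\|^2/8}$. Since $v$ and $h$ are independent under $\nu$, it follows that $\nu(E)\le Me^{-\epsilon\sqrt p}$.

Let $Z$ be the contribution to $\hat z_N/z$ from draws outside $E$. Then $Z\ge0$, $\mathbb EZ=1-Q(E)$, and $Z=\hat z_N/z$ unless some draw lies in $E$. For $N\le e^{\epsilon\sqrt p/2}$, we conclude that

$$\mathbb E|\hat z_N/z-1|\ge\mathbb E(1-Z)_+-N\nu(E)\ge Q(E)-o(1)\ge\epsilon$$

for all large $p$. ∎
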